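# Non-Smooth Weakly-Convex Coupled Compositional Optimization with Any Number of Levels and Blocks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies non-smooth weakly-convex (NSWC) coupled compositional optimization, including the two-level and tri-level problems of Hu, Zhu and Yang. Their methods keep one estimator per block, so their tri-level complexity grows at least as fast as the product of the two block counts. We show that this dependence can be removed. For any fixed number of levels and any fixed layer width, $\tilde O(\epsilon^{-15/2})$ oracle calls suffice to find an $\epsilon$-stationary point of the Moreau envelope. The bound depends on neither the model dimension nor the numbers of blocks, which may be infinite. It improves on the $O(\epsilon^{-8})$ rate of biased SGD, which covers only two levels. The algorithm reuses a small random set of blocks and prevents the iterates from overfitting them. It splits the gradient into bands, estimates each band from a separate pool, and protects each pool with a different amount of noise. A lower bound of $\Omega(\epsilon^{-7})$ shows that the exponent is within $1/2$ of optimal.

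## 1 Introduction

We consider a family of non-convex problems whose first two members are

$$\min_{w\in\mathbb R^d}\ \frac1n\sum_{i=1}^n f_i\big(\mathbb E_\xi[g_i(w;\xi)]\big), \tag{1}$$

$$\min_{w\in\mathbb R^d}\ \frac1{n_1}\sum_{i=1}^{n_1} f_i\Big(\frac1{n_2}\sum_{j=1}^{n_2} g_i\big(\mathbb E_\xi[h_{i,j}(w;\xi)]\big)\Big). \tag{2}$$

Problem (1) is finite-sum coupled compositional optimization (FCCO), and problem (2) is its tri-level version (TCCO) [1].

The general member is described by a tree in which every non-terminal node has a distribution over its children, possibly with infinite support. Nodes at depths $1,\dots,K$ are *blocks*, and those at depth $K$ are *leaf blocks*. Nodes at depth $K+1$ are *samples*. A block $c$ carries a function $f_c$, and a sample $c$ carries a function $h_c$. The problem is

$$\min_{w\in\mathbb R^d}F(w):=V_{\rm root}(w),\qquad V_i(w)=\mathbb E_{c\text{ child of }i}[\phi_c(w)],\qquad \phi_c=\begin{cases}f_c\circ V_c,&c\text{ a block},\\ h_c,&c\text{ a sample}.\end{cases} \tag{3}$$

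FCCO has $K=1$ and TCCO has $K=2$. We write $N$ for the number of leaf blocks, so $N=n_1n_2$ in (2).

Hu, Zhu and Yang [1] gave the first guarantees for (1) and (2) with non-smooth, weakly convex layers and non-decreasing outer functions. Their complexities are at least $N\epsilon^{-6}$, and later improvements for (1) remain linear in $N$ [4]. In applications a block is a data point or a pair of data points, so $N$ is very large.

The alternative is to draw new blocks in every iteration. For a non-smooth outer function, the available analyses need each inner value to accuracy $\epsilon^2$, which costs $\epsilon^{-4}$ samples. Over $\epsilon^{-4}$ iterations this gives the $\epsilon^{-8}$ rate of biased SGD for two levels [6].

One would like to pay for a few accurate blocks and then reuse them. The obstacle is that the iterates come to depend on those blocks, which then stop being representative. Covering arguments bring in the dimension $d$, and the usual stability bounds for non-convex SGD grow exponentially along the run. This leads to our question: *"Can sampled blocks be reused safely, at any depth and in any dimension?"*

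**Contributions.** We answer this question affirmatively.

- Our main result (Theorem 4.7) is a complexity of $\tilde O(\epsilon^{-15/2})$ for (3), independent of $N$ and $d$. The depth affects only constants and logarithmic factors.
- The main new tool is a gradient estimator that serves $Q$ adaptive iterations from $\tilde O(\sqrt Q/\epsilon)$ sampled paths. Its bias in the direction that matters is $O(\epsilon)$ and its second moment is $\tilde O(1)$, in every dimension.
- Two supporting results put the bound in context. A full table of estimators needs only $O(N\epsilon^{-5})$ calls (Theorem 4.8). This is optimal for $\log(1/\epsilon)\lesssim N\lesssim\epsilon^{-2}$ (Theorem 4.9), so no bound independent of $N$ can be better than $\epsilon^{-7}$.

We do not close the remaining gap of $\epsilon^{-1/2}$.

**Table 1.** Oracle complexity of reaching an $\epsilon$-stationary point of the Moreau envelope. The bounds from [1, 4] use unit batch sizes.

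| Method | Objective | Extra conditions | Complexity |
|---|---|---|---|
| Biased SGD [6] | (3), $K=1$ | | $O(\epsilon^{-8})$ |
| SONX [1] | (1) | | $O(n\epsilon^{-6})$ |
| SONEX [4] | (1) | smooth $g_i$, Jacobian rank condition | $O(n\epsilon^{-5})$ |
| SONT [1] | (2) | | $O(n_1n_2\max\{1,\sqrt{n_1/n_2}\}\epsilon^{-6})$ |
| **Theorem 4.7** | (3), any $K$ | | $\tilde O(\epsilon^{-15/2})$ |
| Theorem 4.8 | (3), any $K$ | finite $N$ | $O(N\epsilon^{-5})$ |
| Theorem 4.9 | (3), any $K$ | $N\asymp\epsilon^{-2}$ | $\Omega(\epsilon^{-7})$ |

## 2 Related work

**FCCO and TCCO.** Smooth FCCO was analyzed with moving averages in [2] and with variance reduction in [3]. The NSWC classes come from [1], whose use of monotonicity we iterate in Lemma 4.2. Chen et al. [4] obtain $O(n\epsilon^{-5})$ for (1) under weaker stationarity notions. These imply near stationarity when the inner functions are smooth and a rank condition holds. Convex problems, including lower bounds, are treated in [5, 22].

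**Conditional and nested expectations.** Problem (3) with $K=1$ and infinitely many blocks is conditional stochastic optimization [6]. Şen, Hu and Kuhn [7] study its multistage version using multilevel Monte Carlo [9]. Syed and Wang [8] estimate a nested expectation of fixed depth at nearly the Monte Carlo rate. Our value estimator combines these ideas with path-wise differences as in SPIDER [12]. This combination is accurate along a trajectory fixed in advance. It says nothing by itself about a trajectory that depends on the estimator.

**Weakly convex optimization.** With unbiased subgradients, $O(\epsilon^{-4})$ calls suffice [10], and this is optimal [11]. Our lower bound uses consecutive gated stages, as do the constructions in [21]. Its hardness comes from noise in the inner function values.

**Adaptive data analysis.** Differential privacy allows a sample to be reused for $Q$ adaptive queries with an overhead of about $\sqrt Q$ [13, 14]. In general this overhead is unavoidable [20]. Privacy has also been used to protect the internal randomness of streaming and dynamic algorithms [15, 16], which is the role it plays here. Private learning methods reduce noise by projecting onto subspaces computed from public gradients [17]. Our addition is the use of *separate pools for separate bands*, each with a privacy level matched to the gradient's size in that band.

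## 3 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. A function $f$ is $\rho$-weakly convex if $f+\frac\rho2\|\cdot\|^2$ is convex. Its subgradients then satisfy
$$f(y)\ge f(x)+\langle\partial f(x),y-x\rangle-\tfrac\rho2\|y-x\|^2.$$
For a vector-valued function, weak convexity and monotonicity refer to each output, and $\partial f(x)$ has one subgradient per column. These columns are non-negative if $f$ is non-decreasing. We fix measurable subgradient selections and assume that the expectations in (3) exist.

For a $\rho$-weakly convex $F$, let
$$F_{1/(2\rho)}(x)=\min_y\{F(y)+\rho\|y-x\|^2\},$$
and let $\hat x$ be the minimizer. It is standard [10] that
$$\nabla F_{1/(2\rho)}(x)=2\rho(x-\hat x)\in\partial F(\hat x).$$
A random point $x$ is *$\epsilon$-stationary* if $\mathbb E\|\nabla F_{1/(2\rho)}(x)\|\le\epsilon$.

One *oracle call* draws a child of a given node, evaluates $(f_c,\partial f_c)$ at a point, or evaluates $(h_c,\partial h_c)$ at a point. A drawn node is an opaque handle that may be stored and used again.

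A randomized map $\mathcal A$ on $m$-tuples is *$(\alpha,\beta)$-private* if
$$\Pr(\mathcal A(D)\in E)\le e^\alpha\Pr(\mathcal A(D')\in E)+\beta$$
for every event $E$ and all tuples $D,D'$ that differ in one entry. Post-processing preserves this property. We use three known facts.

- **(P1)** Suppose changing one entry moves a vector statistic by at most $s$. Adding $\mathcal N(0,\sigma^2I)$ with $\sigma\ge2s\sqrt{2\ln(2/\beta)}$ makes it $(1/2,\beta)$-private [18, Theorem A.1].
- **(P2)** Running a $(1/2,\beta)$-private map on a uniformly random subset of $qm$ entries is $(q,\beta)$-private [19, Theorem 9].
- **(P3)** An adaptive sequence of $Q$ maps, each $(q,\beta)$-private, is $\big(q\sqrt{2Q\ln(1/\beta)}+Qq(e^q-1),\,(Q+1)\beta\big)$-private [18, Theorem 3.20].

## 4 Algorithms and Convergence

### 4.1 Non-Smooth Weakly-Convex Problems of Any Depth

**Assumption 4.1.** There are constants $p,C_0\ge1$ such that:

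- Each $f_c$ has at most $p$ inputs and $p$ outputs. It is $C_0$-Lipschitz, $C_0$-weakly convex and non-decreasing.
- Each $h_\xi$ has at most $p$ outputs, is $C_0$-Lipschitz, and satisfies $\|\partial h_\xi(w)\|\le C_0$.
- For each leaf block $i$, the function $V_i$ is $C_0$-weakly convex, and $\mathbb E[\partial h_\xi(w)\mid i]$ is a subgradient matrix of $V_i$ at $w$.
- For each block $i$ and each $w$, $\mathbb E[\|\phi_c(w)-V_i(w)\|^2\mid i]\le C_0^2$.
- $F(0)-\inf F\le C_0$.

For $K\le2$ these are the conditions of [1], except that we bound the sample subgradients rather than their variance. The bound is automatic for subgradients of Lipschitz samples. The second TCCO case of [1], with monotone $g_i$ and smooth $h_{i,j}$, reduces to ours on replacing $h_{i,j}$ by $(h_{i,j},-h_{i,j})$.

Below, $C$ and $O(\cdot)$ hide constants that depend only on $K,p,C_0$. We take $\epsilon\le1/4$ to be a power of $1/2$.

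Given a random path $(i_1,\dots,i_K,\xi)$ from the root and estimates $u_k$ of $V_{i_k}(z)$, the *plug-in gradient* is
$$\Gamma=\partial h_\xi(z)\,\partial f_{i_K}(u_K)\cdots\partial f_{i_1}(u_1). \tag{4}$$
Put $M_0=C_0(\sqrt p\,C_0)^K$. Whatever the estimates are,
$$\|\Gamma\|\le M_0,\qquad|\langle\Gamma,v\rangle|\le M_0\|\partial h_\xi(z)^\top v\|\quad\text{for all }v. \tag{5}$$
The second inequality is important. The gradient is expensive to estimate, but its size in every direction is controlled by a Jacobian that is cheap to sample.

**Lemma 4.2.** *There is $\rho\ge1$, depending only on $K,p,C_0$, with the following property. Fix $z,w$. Generate $i_1,u_1,\dots,i_K,u_K,\xi$ in this order, so that each node, given everything before it, is a random child of its parent. With $e_k=u_k-V_{i_k}(z)$,*
$$F(w)\ge F(z)+\langle\mathbb E\Gamma,w-z\rangle-\frac\rho2\|w-z\|^2-C\sum_{k=1}^K\mathbb E\big[\|e_k\|+\|e_k\|^2\big].$$
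*In particular, $F$ is $\rho$-weakly convex.*

Both of our methods use the following outer loop.

> **Algorithm 1** Outer loop, with parameter $M\ge1$
>
> 1. Set $x_0=0$, $T=\lceil M^2\epsilon^{-2}\rceil$ and $\eta=\epsilon^2/M^2$.
> 2. For each epoch $j=0,\dots,\epsilon^{-2}-1$:
>    - Set $z_0=x_j$.
>    - For $t=0,\dots,T-1$, obtain an estimate $G_t$ at $z_t$. Let $z_{t+1}$ be the projection of $z_t-\eta G_t$ onto the ball of radius $\epsilon$ around $x_j$.
>    - Draw $x_{j+1}$ uniformly from $z_0,\dots,z_{T-1}$.
> 3. Return $x_j$ for a uniformly random epoch $j$.

We call the $x_j$ *anchors*. We divide the epochs into consecutive *phases* of $1/\epsilon$ epochs, so a phase has $Q=T/\epsilon$ iterations.

### 4.2 Stochastic Optimization with Probe Reuse

**Sketches.** Let $z$ be an iterate in epoch $j$, and let $b\ge0$ be an integer. If $2^{-b}<\epsilon$, put $z^{[b]}=z$. Otherwise put $z^{[b]}=x_{j_b}$, where $j_b$ is the largest multiple of $2^{-b}/\epsilon$ not exceeding $j$. Consecutive anchors are at most $\epsilon$ apart, so
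$$\|z-z^{[b]}\|\le2^{-b}. \tag{6}$$

A *sketch of order $a$* at a block $i$ is defined recursively. For each $b=0,\dots,a$, it holds a list $\mathcal C_b$ of $4^{a-b}$ independent children of $i$. Each block in $\mathcal C_b$ receives its own independent sketches of order $b$ and, if $b\ge1$, of order $b-1$. The value of the sketch is
$$U_i^a(z)=\sum_{b=0}^a4^{b-a}\sum_{c\in\mathcal C_b}\big[\phi_c^b(z)-\phi_c^{b-1}(z)\big],\qquad\phi_c^b(z)=\begin{cases}f_c(U_c^b(z)),&c\text{ a block},\\h_c(z^{[b]}),&c\text{ a sample},\end{cases} \tag{7}$$
where $\phi_c^{-1}=0$. The notation suppresses the dependence on the anchors. Terms of low order are numerous, but they seldom need to be recomputed.

**Probes.** Let $A$ be the least non-negative integer with $(9C_0^2(A+1))^K4^{-A}\le\epsilon^4$. A *probe* $S$ consists of a random path and an independent sketch of order $A$ at each of its blocks. We write $\Gamma(z;S)$ for (4) with $u_k=U_{i_k}^A(z)$.

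**Bands.** Let $L=2\log_2(1/\epsilon)$. At a point $z$, draw $2^{L+1}$ new paths, without sketches, and let $J_1,J_2,\dots$ be their matrices $\partial h_\xi(z)$. Let $P_\nu$ be the orthogonal projection onto the span of the columns of $J_1,\dots,J_\nu$, with $P_0=0$. Put $\nu_{-1}=0$. For $\ell=0,\dots,L$, draw $\nu_\ell$ uniformly from $\{2^\ell,\dots,2^{\ell+1}-1\}$, and define the *band*
$$\Pi_\ell=P_{\nu_\ell}-P_{\nu_{\ell-1}}.$$
The bands are mutually orthogonal projections, and $\operatorname{rank}\Pi_\ell\le p2^{\ell+1}$.

We use the parameters
$$M^2=(L+1)(M_0^2+2p),\qquad\beta=\frac{\epsilon}{(L+1)(Q+1)},\qquad\Lambda=\ln\frac2\beta,$$
$$B_\ell=\big\lceil6M_02^{\ell/2}\sqrt\Lambda\big\rceil,\qquad m=\big\lceil20M_0(L+1)\Lambda\sqrt Q/\epsilon\big\rceil.$$

> **Algorithm 2** Stochastic Optimization with Probe Reuse (SOPR)
>
> Run Algorithm 1. At the start of each phase, draw independent pools $\mathcal P_0,\dots,\mathcal P_L$, each of $m$ new independent probes. At an iterate $z_t$:
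>
> 1. Draw new bands $\Pi_0,\dots,\Pi_L$ at $z_t$.
> 2. For each $\ell$, draw a uniform subset $\mathcal B_\ell\subset\mathcal P_\ell$ of size $B_\ell$ and a vector $\zeta_\ell\sim\mathcal N(0,I)$. Set
> $$Y_\ell=\frac1{B_\ell}\sum_{S\in\mathcal B_\ell}\Gamma(z_t;S)+2^{-\ell/2}\zeta_\ell.$$
> 3. Use $G_t=\sum_{\ell=0}^L\Pi_\ell Y_\ell$.

### 4.3 Convergence Analysis

We state the steps of the analysis here. The theorems are proved in Appendix A and the lemmas in Appendix B.

Let $x_j^*$ be the point on the segment from $x_j$ to $\hat x_j$ at distance $\min\{\epsilon,\|\hat x_j-x_j\|\}$ from $x_j$. The outer loop needs accuracy only in the direction of this point.

**Lemma 4.3.** *Suppose that every iteration of Algorithm 1 satisfies $\mathbb E\|G_t\|^2\le M^2$ and*
$$\mathbb E\langle G_t,z_t-x_j^*\rangle\ge\mathbb E[F(z_t)-F(x_j^*)]-C\epsilon^2. \tag{8}$$
*Then the output is $O(\epsilon)$-stationary.*

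The next lemma shows that reusing a sketch is cheaper than building one by a factor of about $\epsilon^2$.

**Lemma 4.4.** *For every block $i$ and all fixed anchors and $z$ satisfying (6),*
$$\mathbb E\|U_i^A(z)-V_i(z)\|^2\le\epsilon^4.$$
*Building this sketch and evaluating it at any $s$ iterates of one phase takes $O\big((\epsilon^{-4}+s\epsilon^{-2})\log^{2K}(1/\epsilon)\big)$ oracle calls.*

Along any fixed direction, a band of large rank carries little of the Jacobian.

**Lemma 4.5.** *Fix $z,v$. Let $J=\partial h_\xi(z)$ for a random path independent of the bands at $z$. Then*
$$\mathbb E\|J^\top\Pi_\ell v\|\le3C_02^{-\ell/2}\|v\|,\qquad\mathbb E\Big\|J^\top\Big(I-\sum_{\ell=0}^L\Pi_\ell\Big)v\Big\|\le C_0\epsilon\|v\|.$$

The key lemma says that reused probes behave like new ones.

**Lemma 4.6.** *In every iteration of SOPR, $\mathbb E\|G_t\|^2\le M^2$. If $v=z_t-x_j^*$ and $S$ is a probe independent of the whole run, then*
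$$\big|\mathbb E\langle G_t,v\rangle-\mathbb E\langle\Gamma(z_t;S),v\rangle\big|\le C\epsilon^2.$$

The reason is a cancellation. Band $\ell$ has rank about $2^\ell$, so it tolerates noise of size $2^{-\ell/2}$ per coordinate. This gives its pool a privacy level of about $\epsilon2^{\ell/2}$. By Lemma 4.5, the gradient in that band has size $2^{-\ell/2}$ along a unit direction. The bias is the product of these two quantities, which is $\epsilon$ in every band.

The argument needs separate pools. A common pool would have the weak protection of the last band and the large gradients of the first.

**Theorem 4.7 (Main result).** *Under Assumption 4.1, SOPR, run with its accuracy parameter reduced by a constant factor, finds an $\epsilon$-stationary point of (3) with*
$$O\big(\epsilon^{-15/2}\log^{2K+4}(1/\epsilon)\big)$$
*oracle calls. The constant depends only on $K,p,C_0$.*

**Remark.** The tree may have infinitely many blocks at every level. For TCCO, the bound improves on that of SONT once $n_1n_2$ exceeds $\epsilon^{-3/2}$ by a polylogarithmic factor. SOPR makes only $\tilde O(\epsilon^{-4})$ model updates.

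When there are few blocks, it is cheaper to track all of them.

**Theorem 4.8.** *Suppose that Assumption 4.1 holds, and that the tree of blocks is finite and is given with its probabilities. Then $O(N\epsilon^{-5})$ oracle calls suffice to find an $\epsilon$-stationary point.*

**Theorem 4.9.** *There are absolute constants $C_0,C_1,c>0$ such that the following holds for every $K\ge1$. Let $\epsilon\le10^{-5}$ and $C_1\log(1/\epsilon)\le N\le(10\epsilon)^{-2}$. Every randomized algorithm that makes at most $cN\epsilon^{-5}$ oracle calls fails to return an $\epsilon$-stationary point on some instance with $N$ leaf blocks. The instance satisfies Assumption 4.1 with $p=3$, convex $f_c$ and smooth $h_\xi$.*

**Remark.** For TCCO with $n_1n_2$ in this range, the optimal complexity is therefore $\Theta(n_1n_2\epsilon^{-5})$. With no restriction on the blocks, the optimal exponent lies in $[7,\,15/2]$ at every depth.

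## 5 Applications

**Multi-instance two-way partial AUC.** In the formulation of [1] with mean pooling, an outer block is a positive bag $i$, an inner block is a negative bag, and a sample is a pair of instances. The variables are the model and the thresholds $s_i,s'$. Let $h_\xi$ output the score difference of the pair, followed by $(s_i,-s_i,s',-s')$. For a surrogate loss $\ell$ and rate parameters $\alpha,\beta\in(0,1]$, the middle and outer layers are
$$u\mapsto\Big(u_2+\frac{(\ell(u_1)+u_3)_+}{\beta},\,u_4,\,u_5\Big),\qquad u\mapsto u_2+\frac{(u_1+u_3)_+}{\alpha}.$$
Assumption 4.1 holds if the scores are bounded, Lipschitz and smooth, and $\ell$ is non-negative, convex, Lipschitz and non-decreasing. Theorem 4.7 then gives a bound independent of the numbers and sizes of the bags. As in [1], stationarity is measured jointly in the model and the thresholds, in the Euclidean norm.

**Learning against a stopping rule.** Let $X_1,\dots,X_{K+1}$ be a process that can be simulated from any history. Consider
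$$F(w)=\sup_\tau\mathbb E[\ell_\tau(w;X_1,\dots,X_\tau)],$$
where $\tau$ ranges over stopping times and the losses are bounded, Lipschitz and weakly convex. Backward induction puts $F$ in the form (3), with histories as nodes. A sample outputs all $K+1$ losses on its path. A block passes on the earlier losses and takes the maximum of its own loss and its continuation value. Theorem 4.7 applies with $p=K+1$, even for continuous state spaces, where no table of estimators can be kept.

## 6 Conclusions

We have shown that NSWC coupled compositional problems of any fixed depth and width can be solved with $\tilde O(\epsilon^{-15/2})$ oracle calls, whatever the dimension and the numbers of blocks. The result concerns oracle complexity. SOPR stores many samples, its constants grow quickly with $K$, and we have not tested it experimentally.

The gap to the lower bound comes entirely from adaptivity, which enlarges the pools from about $\epsilon^{-2}$ to about $\epsilon^{-5/2}$ probes. Whether this factor is necessary remains open.

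## A Proofs of the Theorems

### A.1 Proof of Theorem 4.7

**Accuracy.** Fix an iteration, and let $S$ be a probe independent of the run. Conditional on the run, Lemma 4.4 gives $\mathbb E\|e_k\|^2\le\epsilon^4$ for the estimates of $S$. Apply Lemma 4.2 with $z=z_t$ and $w=x_j^*$. Since $\|z_t-x_j^*\|\le2\epsilon$,
$$\mathbb E\langle\Gamma(z_t;S),z_t-x_j^*\rangle\ge\mathbb E[F(z_t)-F(x_j^*)]-C\epsilon^2.$$
Together with Lemma 4.6, this verifies both hypotheses of Lemma 4.3. The output is therefore $O(\epsilon)$-stationary.

**Cost.** We have $Q=O(\epsilon^{-3}\log(1/\epsilon))$, so $m=O(\epsilon^{-5/2}\log^{5/2}(1/\epsilon))$. The run uses $(L+1)m/\epsilon$ probes. By Lemma 4.4, their fixed costs sum to
$$O\Big(\frac{(L+1)m}{\epsilon}\,\epsilon^{-4}\log^{2K}\frac1\epsilon\Big)=O\Big(\epsilon^{-15/2}\log^{2K+7/2}\frac1\epsilon\Big).$$

There are $O(\epsilon^{-4}\log(1/\epsilon))$ iterations. Each spends $O(\epsilon^{-2})$ calls on bands. Each also evaluates $\sum_\ell B_\ell=O(\epsilon^{-1}\log^{1/2}(1/\epsilon))$ probes, at $O(\epsilon^{-2}\log^{2K}(1/\epsilon))$ calls per probe. These costs sum to $O(\epsilon^{-7}\log^{2K+3/2}(1/\epsilon))$.

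Reducing $\epsilon$ by a constant factor completes the proof. ∎

### A.2 Proof of Theorem 4.8

Run Algorithm 1 with $M=M_0$, and maintain an estimate of $V_i(z_t)$ for every leaf block $i$. A *link* from $y$ to $y'$ is an average of $h_\xi(y')-h_\xi(y)$ over new children of $i$, drawn after $y$ and $y'$ are known. With $B$ samples, its error has conditional mean zero and second moment at most $C_0^2\|y'-y\|^2/B$.

Call $z_t$ a *checkpoint* if $t$ is a multiple of $1/\epsilon$. The estimate of $V_i(z_t)$ is the sum of:

1. an average of $\epsilon^{-4}$ samples at the first anchor of the phase;
2. the links between consecutive anchors from there to $x_j$, with $\epsilon^{-3}$ samples each;
3. a link from $x_j$ to the latest checkpoint, with $\epsilon^{-2}$ samples;
4. the links between consecutive iterates from that checkpoint to $z_t$, with $\epsilon^{-1}$ samples each.

Each summand is computed once and stored. We propagate the leaf estimates up the tree using exact averages, which takes at most $KN$ calls. We then let $G_t$ be (4) along a new random path.

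By (5), $\|G_t\|\le M$, so consecutive iterates are at most $\epsilon^2$ apart. The errors of the summands are martingale differences. Each leaf estimate thus has mean squared error at most
$$C_0^2\big(\epsilon^4+\epsilon^{-1}\epsilon^2\epsilon^3+\epsilon^2\epsilon^2+\epsilon^{-1}\epsilon^4\epsilon\big)=4C_0^2\epsilon^4.$$
By Jensen's inequality and Lipschitz continuity, the mean squared error at every block is $O(\epsilon^4)$. Lemma 4.2, applied conditionally on the past and on these estimates, gives (8). Hence Lemma 4.3 applies.

There are $\epsilon^{-1}$ phases, $\epsilon^{-2}$ epochs, $O(\epsilon^{-3})$ checkpoints and $O(\epsilon^{-4})$ iterations. Each of the four kinds of summand therefore costs $O(\epsilon^{-5})$ calls per leaf block. ∎

### A.3 Proof of Theorem 4.9

We construct an instance with $K=1$ and $N$ equally likely blocks. For larger $K$, use these blocks as the equally likely leaves of a tree whose upper functions are identities. In particular, any factorization $N=n_1n_2$ gives an instance of (2). All constants in this proof are absolute.

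**Construction.** Put $\sigma=10\epsilon$ and $R=\lfloor1/\sigma\rfloor$, so that $\sigma\sqrt N\le1$. Write $w=(w_1,\dots,w_R)$ with $w_r\in\mathbb R^N$. For hidden vectors $\theta_r\in\{\pm N^{-1/2}\}^N$, define
$$b_r=100\sigma\theta_r,\qquad c_r(w)=\langle\theta_r,w_r\rangle-\tfrac12\sqrt{\sigma^2+\|w_r\|^2}.$$
The function $c_r$ is concave and $3/2$-Lipschitz, and it exceeds $49\sigma$ at $w_r=b_r$.

Choose three scalar functions.

- $\chi$ is smooth and non-increasing, equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$, and has $|\chi'|\le2$.
- $\psi$ vanishes on $(-\infty,0]$. Its derivative takes values in $[0,1]$, is $\sigma^{-1}$-Lipschitz, equals $1$ on $[\sigma,5]$, and vanishes beyond $6$.
- $\omega$ has $\omega(0)=0$ and $\omega'(t)=\min\{1,(t-100\sigma)_+/\sigma\}$. It is convex, and $\omega(t)\ge(t-101\sigma)_+$.

Set
$$a_r(w)=\chi(\|w_r\|)\,\chi\Big(1+\sum_{s<r}(4-c_s(w))_+^2\Big),\qquad\Phi(w)=\sigma\sum_{r=1}^R\big[10\,\omega(\|w_r\|)-C_2\psi(c_r(w))\big],$$
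where $C_2$ is fixed below. The gate $a_r$ is supported in the closed set
$$Z_r=\{w:\|w_r\|\le2,\ c_s(w)\ge3\text{ for all }s<r\}.$$
These sets are disjoint, because $c_s\ge3$ implies $\|w_s\|\ge3$.

A sample of block $i$ consists of independent signs $\xi_1,\dots,\xi_R$ with means $\sigma\sqrt N\,b_{r,i}=\pm\mu$, where $\mu=100\sigma^2$. Let
$$q_i(w;\xi)=\sum_ra_r(w)\big(\sigma\sqrt N\,w_{r,i}-\xi_r\big),\qquad h_\xi=(\Phi,q_i,-q_i),\qquad f_i(u)=u_1+\max\{u_2,u_3\}.$$
Then
$$F=\Phi+\sum_ra_rD_r,\qquad D_r(w)=\frac\sigma{\sqrt N}\|w_r-b_r\|_1.$$

**Regularity.** The Hessian of $c_r$ has norm at most $(\sigma^2+\|w_r\|^2)^{-1/2}$. Each summand of $\Phi$ therefore has a gradient of norm $O(\sigma)$ that is $O(1)$-Lipschitz. The summands use disjoint variables, so $\Phi$ is $O(1)$-Lipschitz and $O(1)$-smooth.

On the support of $a_r$ we have $\sum_{s<r}(4-c_s)_+^2\le1$ and $\|w_s\|\ge3$ for $s<r$. That sum thus has a bounded gradient and a bounded block-diagonal Hessian there. It follows that $a_r$ and $q_i(\cdot;\xi)$ are bounded, Lipschitz and smooth, with absolute constants.

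Since $D_r\le3\sigma$ on $Z_r$, the function $\sum_ra_rD_r$ is $O(\sigma)$-Lipschitz, with a constant independent of $C_2$. Finally, $F(0)-\inf F\le3\sigma+6C_2$. Hence Assumption 4.1 holds.

**Large subgradients.** We claim that $\operatorname{dist}(0,\partial F(w))\ge\sigma/5$ whenever some $c_r(w)<5$. Take the first such $r$. Near $w$ we have $a_r=\chi(\|w_r\|)$ and $a_s=0$ for $s<r$. It suffices to find $v\ne0$ with directional derivative $F'(w;v)\le-\sigma\|v\|/5$.

*Case 1: $\sigma<c_r<5$.* Move $w_r$ along $\theta_r$. Then $c_r$ increases at rate at least $1/2$, and the derivative of $F$ is at most $-C_2\sigma/2+O(\sigma)$. Fix $C_2$ so that this is at most $-\sigma$.

*Case 2: $c_r\le\sigma$.* Now $a_s=0$ near $w$ for $s>r$ as well. Move $w_r$ along $v=b_r-w_r\ne0$, and put $t=\|w_r\|$. By concavity $c_r$ increases, so the $\psi$ term has a non-positive derivative. By convexity, the derivatives of $D_r$ and $\omega(\|w_r\|)$ are at most $-D_r$ and $-\omega(t)$. Moreover,
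$$D_r\ge\sigma\langle\theta_r,b_r-w_r\rangle_+\ge\sigma(98.5\sigma-t/2)_+.$$
If $t<1$, then $a_r=1$ near $w$, and
$$F'(w;v)\le-\sigma\big[(98.5\sigma-t/2)_++10(t-101\sigma)_+\big]\le-\frac\sigma5(t+100\sigma)\le-\frac\sigma5\|v\|.$$
If $t\ge1$, the derivative of the gate contributes at most $6\sigma\|v\|$, and $\|v\|\le1.01t$. Thus
$$F'(w;v)\le-10\sigma(t-101\sigma)+6\sigma\|v\|\le-\sigma\|v\|.$$
This proves the claim.

It follows that
$$c_r(w)<0\text{ for some }r\quad\Longrightarrow\quad\|\nabla F_{1/(2\rho)}(w)\|\ge\sigma/5. \tag{9}$$
Otherwise $\|\hat w-w\|<\sigma/10$, so $c_r(\hat w)<5$, while $\partial F(\hat w)$ contains a vector of norm below $\sigma/5$.

**Information.** Draw the $\theta_r$ independently and uniformly. Put
$$Q_0=\Big\lfloor\frac N{200\mu^2}\Big\rfloor,\qquad Q_1=\Big\lfloor\frac{RQ_0}{10}\Big\rfloor=\Omega(N\epsilon^{-5}).$$
For $C_1$ large enough, $N\ge\max\{600,16\ln(Q_1+1)\}$.

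Consider an algorithm that makes at most $Q_1$ calls. Since the $Z_r$ are disjoint, Markov's inequality gives an index $r$ with the following property: with probability at least $0.9$, at most $Q_0$ calls evaluate a sample at a point of $Z_r$.

Define a modified run by replacing $c_r$ with $0$ in all formulas. Halt this run before it answers a $(Q_0+1)$-st call in $Z_r$. Its answers agree with the true ones wherever $c_r<0$. They depend on $\theta_r$ only through at most $Q_0$ signs $\xi_r$. Let $E$ be the event that a query or the output of the modified run has $c_r\ge0$.

Let $\mathbb P$ be the joint law of the hidden vectors and the modified run. Let $\mathbb P_0$ be the same law with the signs $\xi_r$ unbiased. Under $\mathbb P_0$, the run is independent of $\theta_r$. Hoeffding's inequality then gives
$$\mathbb P_0(E)\le(Q_1+1)e^{-N/8}\le e^{-N/16}.$$
Each newly revealed sign contributes at most $\mu^2$ to the relative entropy, so $\mathrm{KL}(\mathbb P\|\mathbb P_0)\le N/200$. By data processing,
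$$\mathbb P(E)\le\frac{N/200+\ln2}{N/16}\le0.1.$$

Outside $E$, the true and modified runs agree until the latter halts. Hence the true output has $c_r<0$ with probability at least $0.8$. By (9), its expected Moreau gradient norm is at least $0.16\sigma>\epsilon$. The same bound holds for some fixed choice of the hidden vectors. ∎

## B Proofs of the Lemmas

### B.1 Proof of Lemma 4.2

Let $y_0=1$ and $y_k=\partial f_{i_k}(u_k)y_{k-1}$. These vectors are non-negative and have norm at most $M_0$.

Abbreviate $f=f_{i_k}$ and $V=V_{i_k}$. Apply weak convexity at $u_k$ to each output of $f$, and sum with the weights $y_{k-1}$:
$$\langle y_{k-1},f(V(w))-f(u_k)\rangle\ge\langle y_k,V(w)-u_k\rangle-C\|V(w)-u_k\|^2.$$
Both $f$ and $V$ are $O(1)$-Lipschitz. Replacing $u_k$ by $V(z)$ therefore gives
$$\langle y_{k-1},f(V(w))-f(V(z))\rangle\ge\langle y_k,V(w)-V(z)\rangle-C\|w-z\|^2-C\big(\|e_k\|+\|e_k\|^2\big).$$

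Put $\Delta_k=\mathbb E\langle y_k,V_{i_k}(w)-V_{i_k}(z)\rangle$, where $i_0$ is the root. The vector $y_{k-1}$ is determined before $i_k$ is drawn. Hence the left side above has expectation $\Delta_{k-1}$. Also $\Delta_0=F(w)-F(z)$.

At the last level, weak convexity of $V_{i_K}$ and unbiasedness of $\partial h_\xi$ give
$$\Delta_K\ge\langle\mathbb E\Gamma,w-z\rangle-C\|w-z\|^2.$$
Chaining these inequalities proves the stated bound.

Finally, take $u_k=V_{i_k}(z)$. The bound shows that $F+\frac\rho2\|\cdot\|^2$ has a supporting affine function at every point, so it is convex. ∎

### B.2 Proof of Lemma 4.3

The point $x_j^*$ lies in the ball used in epoch $j$. Since projection is non-expansive,
$$\sum_{t<T}\langle G_t,z_t-x_j^*\rangle\le\frac{\epsilon^2}{2\eta}+\frac\eta2\sum_{t<T}\|G_t\|^2.$$
The right side has expectation at most $T\epsilon^2$. By (8) and the choice of $x_{j+1}$,
$$\mathbb EF(x_{j+1})\le\mathbb EF(x_j^*)+C\epsilon^2.$$

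Let $D=\|\hat x_j-x_j\|$, and write $x_j^*=x_j+\tau(\hat x_j-x_j)$ with $\tau\in[0,1]$. The function $F+\rho\|\cdot-x_j\|^2$ is $\rho$-strongly convex, so $F(\hat x_j)\le F(x_j)-\frac32\rho D^2$. Weak convexity then gives
$$F(x_j^*)\le(1-\tau)F(x_j)+\tau F(\hat x_j)+\tfrac\rho2\tau D^2\le F(x_j)-\rho D\min\{D,\epsilon\}.$$

Now use $D\min\{D,\epsilon\}\ge\epsilon(D-\epsilon)$ and $2\rho D=\|\nabla F_{1/(2\rho)}(x_j)\|$ to obtain
$$\frac\epsilon2\,\mathbb E\|\nabla F_{1/(2\rho)}(x_j)\|\le\mathbb E[F(x_j)-F(x_{j+1})]+C\epsilon^2.$$
Average over the $\epsilon^{-2}$ epochs and use $F(0)-\inf F\le C_0$. ∎

### B.3 Proof of Lemma 4.4

**Accuracy.** Suppose that for some $\kappa\ge C_0$, every child $c$ of $i$ satisfies
$$\mathbb E\|\phi_c^b(z)-\phi_c(z)\|^2\le\kappa^24^{-b}\qquad(0\le b\le A).$$
For samples this holds with $\kappa=C_0$, by (6).

The expectation of (7) telescopes to $\mathbb E\phi_c^a(z)$, so the squared bias is at most $\kappa^24^{-a}$. All summands in (7) are independent. The average with $b=0$ has variance at most $(\kappa+C_0)^24^{-a}$. Each average with $b\ge1$ has variance at most $(3\kappa2^{-b})^24^{b-a}=9\kappa^24^{-a}$. Hence
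$$\mathbb E\|U_i^a(z)-V_i(z)\|^2\le9(A+1)\kappa^24^{-a}\qquad(a\le A).$$

Applying $f_i$ multiplies this bound by at most $C_0^2$. By induction up the tree, every sketch of order $A$ has mean squared error at most $(9C_0^2(A+1))^K4^{-A}\le\epsilon^4$.

**Cost.** Call each occurrence of $\phi_c^b$, at any depth of the recursion, a *term of order $b$*. We claim that a sketch of order $a$ with $k$ layers below its block has at most $(4(A+1))^k4^{a-b}$ terms of order $b$.

Formula (7) contains at most $2\cdot4^{a-b'}$ immediate terms of each order $b'$. By induction, the total number of terms of order $b$ is at most
$$2\cdot4^{a-b}+\sum_{b'=b}^a2\cdot4^{a-b'}(4(A+1))^{k-1}4^{b'-b}\le(4(A+1))^k4^{a-b}.$$
This proves the claim.

By minimality, $A=O(\log(1/\epsilon))$ and $4^A=O(\epsilon^{-4}\log^K(1/\epsilon))$. Our sketch therefore has $O(4^{-b}\epsilon^{-4}\log^{2K}(1/\epsilon))$ terms of order $b$. Drawing the node of a term costs one call. So does evaluating a term whose subterms are known.

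A term of order $b$ depends only on $z^{[0]},\dots,z^{[b]}$. If $2^{-b}\ge\epsilon$, these points change only when $j_b$ changes. By storing its value, we evaluate such a term at most $2^b$ times per phase. Every other term is evaluated at most $s$ times. The bound follows from
$$\sum_{b\ge0}2^b4^{-b}\le2,\qquad\sum_{b:\,2^{-b}<\epsilon}4^{-b}\le\epsilon^2.\qquad∎$$

### B.4 Proof of Lemma 4.5

The pairs $(J,P_\nu)$ and $(J_{\nu+1},P_\nu)$ have the same law. Also $J_{\nu+1}^\top=J_{\nu+1}^\top P_{\nu+1}$. Therefore
$$\mathbb E\|J^\top(I-P_\nu)v\|^2=\mathbb E\|J_{\nu+1}^\top(P_{\nu+1}-P_\nu)v\|^2\le C_0^2\,\mathbb E\|(P_{\nu+1}-P_\nu)v\|^2.$$
The increments $P_{\nu+1}-P_\nu$ are mutually orthogonal projections. The right sides thus sum over $\nu$ to at most $C_0^2\|v\|^2$. Averaging over the $2^\ell$ possible values of $\nu_\ell$ gives
$$\mathbb E\|J^\top(I-P_{\nu_\ell})v\|^2\le C_0^22^{-\ell}\|v\|^2.$$
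This also holds trivially for $\ell=-1$.

The first claim follows from $\Pi_\ell=(I-P_{\nu_{\ell-1}})-(I-P_{\nu_\ell})$ and $\sqrt2+1\le3$. The second follows from $\sum_\ell\Pi_\ell=P_{\nu_L}$ and $2^{-L/2}=\epsilon$. ∎

### B.5 Proof of Lemma 4.6

**Second moment.** The bands are orthogonal, and the Gaussian vectors are independent of the bands and the batch averages. By (5),
$$\mathbb E\|G_t\|^2\le\sum_{\ell=0}^L\big(M_0^2+2^{-\ell}\,\mathbb E\operatorname{rank}\Pi_\ell\big)\le(L+1)(M_0^2+2p)=M^2.$$

**Privacy of each pool.** Let $H$ consist of the anchors so far, the iterate $z_t$ and the current bands. Fix $\ell$. We claim that $H$, as a function of the current pool $\mathcal P_\ell$, is $(\alpha_\ell,\beta')$-private, where
$$\alpha_\ell=\frac{\epsilon2^{\ell/2}}{L+1}\le1,\qquad\beta'=\frac\epsilon{L+1}.$$

Condition on all random draws except this pool and, within the current phase, its subsets $\mathcal B_\ell$ and its noise vectors $\zeta_\ell$. Then $H$ is a deterministic function of the earlier vectors $Y_\ell$ of this phase. This uses the separation of the pools: $\mathcal P_\ell$ affects the run through nothing else.

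Given the earlier vectors $Y_\ell$, the anchors and the query point are fixed. The map $S\mapsto\Gamma(z;S)$ is then a fixed function of one probe, with norm at most $M_0$. Storing terms affects the cost of this function but not its value. Changing one probe of a batch moves the batch average by at most $2M_0/B_\ell$. By the choice of $B_\ell$,
$$2\cdot\frac{2M_0}{B_\ell}\sqrt{2\Lambda}\le2^{-\ell/2}.$$
By (P1) and (P2), each $Y_\ell$ is $(q,\beta)$-private with $q=B_\ell/m$.

Since $B_\ell\le7M_02^{\ell/2}\sqrt\Lambda$, the choice of $m$ gives $q\sqrt{2Q\Lambda}\le\alpha_\ell/2$. In particular $q\le1$, and
$$Qq(e^q-1)\le2Qq^2\le\alpha_\ell/2.$$
Now (P3) proves the claim under the conditioning. The conditioned draws are independent of the pool, so averaging over them preserves it.

**From privacy to bias.** This step is the standard exchange argument [13, 14], kept in multiplicative form. Write $\mathcal P_\ell=(S_1,\dots,S_m)$ and define
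$$\Psi(H,S)=\langle\Gamma(z_t;S),\Pi_\ell v\rangle.$$
The vector $v$ is determined by $H$ and has norm at most $2\epsilon$. Hence $|\Psi|\le2\epsilon M_0$.

Fix $s\le m$, and let $H'$ be the output when $S_s$ is replaced by an independent probe. Then $(H',S_s)$ has the same law as $(H,S)$. Let $\Psi_\pm$ be the positive and negative parts of $\Psi$. Condition on the pool and the replacement, apply privacy to the level sets of $\Psi_\pm(\cdot,S_s)$, and integrate. This gives
$$\mathbb E\Psi_\pm(H,S_s)\le e^{\alpha_\ell}\,\mathbb E\Psi_\pm(H,S)+2\epsilon M_0\beta',$$
and the same inequality with $S_s$ and $S$ exchanged. Since $\alpha_\ell\le1$, it follows that
$$\big|\mathbb E\Psi(H,S_s)-\mathbb E\Psi(H,S)\big|\le2\alpha_\ell\,\mathbb E|\Psi(H,S)|+4\epsilon M_0\beta'. \tag{10}$$

The current bands are drawn after $z_t$ and $v$ are determined. By (5) and Lemma 4.5,
$$\mathbb E|\Psi(H,S)|\le6M_0C_0\,\epsilon\,2^{-\ell/2}.$$
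The factors $2^{\ell/2}$ and $2^{-\ell/2}$ cancel, so the right side of (10) is at most $C\epsilon^2/(L+1)$.

**Summing over bands.** The current subset and noise are independent of $H$ and the pool. Therefore
$$\mathbb E\langle\Pi_\ell Y_\ell,v\rangle=\frac1m\sum_{s=1}^m\mathbb E\Psi(H,S_s).$$
Summing (10) over $\ell$ yields
$$\Big|\mathbb E\langle G_t,v\rangle-\mathbb E\Big\langle\Gamma(z_t;S),\sum_{\ell=0}^L\Pi_\ell v\Big\rangle\Big|\le C\epsilon^2.$$
By (5) and the second part of Lemma 4.5, replacing $\sum_\ell\Pi_\ell v$ with $v$ changes the second expectation by at most $2M_0C_0\epsilon^2$. ∎
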